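# An Invariance Principle for Integrated and Uniform Risks in Regression with Two Moments

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $g$ be the density of $X$, let $r$ be the regression of $Y$ on $X$, and suppose that $g(x)E(Y^2|X=x)$ has a known bound. We show that every real statistic of the Gaussian white noise model with drift $gr$ has a sample counterpart with at most twice its risk, for all coercive nonnegative convex losses and all such distributions at once. The cost is an arbitrarily small fraction of the sample and an exponentially small remainder. No smoothness is assumed. A converse holds when the design distribution and a bound on the error variance are known and $r$ ranges over a class that is totally bounded in the uniform norm. In that setting, for every subset of a Hölder ball of any positive order in any dimension, the minimax uniform errors of the two models, measured by moments of order $\log n$, agree up to a constant factor, a small proportional change in $n$ and a term $O(1/n)$. Suprema over arbitrary countable sets are treated with logarithmic losses.

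## I. Introduction

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of a pair $(X,Y)$, where $Y$ is real and $X$ has a density $g$ with respect to a measure $\lambda$. Put $r(x)=E(Y|X=x)$ and $h=gr$. On the line, the estimate of Nadaraya (1964) and Watson (1964) is the ratio $h_n/g_n$ of kernel estimates of $h$ and $g$. Mack and Silverman (1982) found its weak and strong uniform rates by truncating $Y$, approximating $h_n$ by a Gaussian process, and bounding that process. Their last step uses a single moment assumption,

$$g(x)\,E(Y^2|X=x)\le M. \tag{1}$$

The first two steps need more. They confine the result to one covariate, restrict the bandwidth, and require a moment of order above $5/2$ when the bandwidth is a power of $n$. This raises a question that is not limited to kernel estimates: how much of what can be achieved in the Gaussian model can be achieved from the sample under (1) alone?

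Three lines of work bear on the question. The first refines the analysis of particular estimates. Einmahl and Mason (2005) obtained rates that are uniform in the bandwidth, and Cattaneo and Yu (2024) improved the strong approximations for several covariates. These results assume more than two moments.

The second compares whole experiments. Brown and Low (1996) proved that Gaussian regression is asymptotically equivalent to white noise, and Nussbaum (1996) did the same for density estimation. Brown, Cai, Low and Zhang (2002) treated random designs, Reiß (2008) treated dimension $d$, and Grama and Nussbaum (2002) treated errors with a known regular density. These theorems transfer all bounded losses, but they require a specified error law and smoothness above $d/2$. For rough functions equivalence fails (Efromovich and Samarov (1996), Brown and Zhang (1998)).

The third replaces averages by robust means, as in Catoni (2012). Ben-Hamou and Guyader (2023) did this for local averaging estimates. Bartl and Mendelson (2025) combined robust means with chaining and reached the Gaussian bound uniformly over a class of means, under an equivalence of $L^4$ and $L^2$ norms. These methods deal with linear statistics and with procedures assembled from them.

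Here the Gaussian statistic is arbitrary. Theorem A shows that under (1), with $M$ known, each real statistic $S$ of white noise with drift $h$ and noise variance $M/((1-\varepsilon)n)$ has a counterpart $T$, computed from $n$ observations, such that

$$E\,\ell(T)\le 2\,E\,\ell(S)+\ell(0)\,e^{-\varepsilon^2n/2}$$

for every nonnegative convex $\ell$ tending to infinity at $\pm\infty$. One $T$ serves all losses and all distributions, and the dimension of $X$ plays no part. Since the inequality holds at each distribution, it carries over adaptive $L^p$ risk bounds and oracle inequalities for $h$, such as those of Lepski (2015), as well as minimax bounds. The case $Y\equiv1$ is the estimation of a bounded density.

Theorem B adds a converse when the design distribution is known, the conditional variance is at most a known $\sigma^2$, and the class of regressions is totally bounded in the uniform norm. The minimax $L^p$ risks of bounded functionals, linear or not, then agree in the two models within a factor $2^{1/p}$, which becomes $1$ for $p=2$. This holds up to replacing $n$ by $(1\pm\varepsilon)n$ and an exponentially small term. Theorem C deduces the corresponding statement for the uniform error over any subset of a Hölder ball, with moments of order between $\log n$ and $\sqrt n$, and gives almost sure rates. White noise therefore governs these risks even in the range of smoothness where the experiments are not equivalent.

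Theorem D covers suprema over arbitrary countable sets at a fixed confidence level, losing a factor of order $\log n$ in both sample size and accuracy. We do not know whether these two logarithms can be removed.

Several ingredients are borrowed. The pairing of Gaussian exponentials with Poisson products is the classical Fock space correspondence; see Janson (1997) and Last and Penrose (2011). Its polynomial forms underlie the unbiased estimates of Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2016), and Kunisky (2021) compared low-degree likelihood ratios across such families. Building an estimate from tests at all thresholds is in the spirit of Donoho and Liu (1991). The passage from $\chi^2$ to mutual information in Proposition 4 is due to Makur and Polyanskiy (2018). Our estimates are not claimed to be efficiently computable.

Section II contains the comparison inequalities, and Section III applies them to regression.

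## II. Some Preliminaries

The argument has three parts:

(i) comparison of variances;
(ii) passage from variances to convex losses;
(iii) passage from variances to arbitrary suprema.

The covariate takes values in a standard Borel space, and $\lambda$ is $\sigma$-finite. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\lambda)$, and fix an orthonormal basis $(e_j)$. Our condition on the distribution $Q$ of $(X,Y)$ is

(C1) $X$ has a density $g$, and (1) holds $\lambda$-a.e. for a given $M>0$.

By the Cauchy–Schwarz inequality $h^2\le Mg$, so $\|h\|_2^2\le M$.

The white noise experiment $\mathcal W(v)$ with drift $h$ consists of independent observations $W_j\sim N(\langle h,e_j\rangle,v)$. For $u\in L^2(\lambda)$ put $W(u)=\sum_j\langle u,e_j\rangle W_j$. Expectation in this experiment is written $E_h$. The Poisson experiment $\mathcal P(m)$ consists of $(X_i,Y_i)$, $i\le\nu$, where $\nu$ is an independent Poisson variable with mean $m$. Conditioning on $\nu$ gives, for $f\in L^1(Q)$,

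$$E\prod_{i\le\nu}\{1+f(X_i,Y_i)/m\}=\exp\int f\,dQ. \tag{2}$$

A *statistic* is a family $S=(S_t)_{t\in J}$ of real functions of the observation, jointly measurable in $t$ and the observation. Here $J$ is any measurable space. A *loss* is a convex function $\ell:\mathbb R\to[0,\infty)$ tending to infinity at $\pm\infty$.

For two experiments with the same parameter set, write $\mathcal E\succeq\mathcal G$ if to every bounded statistic $S$ of $\mathcal G$ there corresponds a statistic $S^*$ of $\mathcal E$ with

$$E_\theta S_t^*=E_\theta S_t,\qquad \operatorname{var}_\theta S_t^*\le\operatorname{var}_\theta S_t\qquad\text{for all }\theta,t. \tag{3}$$

The range of $S^*$ may be larger than that of $S$, so the correspondence need not come from a Markov kernel. This is why there is no conflict with the nonequivalence results cited above.

**Proposition 1.** *Let the parameter be $Q$, subject to* (C1), *and let the drift be $h$. If $v\ge M/m$, then $\mathcal P(m)\succeq\mathcal W(v)$.*

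*Proof.* For $u\in L^2(\lambda)$ set

$$Z_u=\exp\{W(u)-\tfrac12v\|u\|_2^2\},\qquad Z_u^*=\prod_{i\le\nu}\{1+u(X_i)Y_i/m\}.$$

By (C1), $u(X)Y$ is square integrable, and its mean is $\langle u,h\rangle$. Hence both variables have mean $e^{\langle u,h\rangle}$. For $u_1,\dots,u_k$, the normal moment generating function and (2) give

$$E_hZ_{u_i}Z_{u_j}=e^{\langle u_i+u_j,h\rangle}e^{B_{ij}},\qquad EZ^*_{u_i}Z^*_{u_j}=e^{\langle u_i+u_j,h\rangle}e^{A_{ij}},$$

where

$$B_{ij}=v\langle u_i,u_j\rangle,\qquad A_{ij}=m^{-1}E\{u_i(X)u_j(X)Y^2\}.$$

The matrix $A$ is nonnegative definite, and by (C1) so is $B-A$. Now

$$e^{B_{ij}}-e^{A_{ij}}=\sum_{a\ge0}\sum_{b\ge1}\frac{A_{ij}^a\,(B_{ij}-A_{ij})^b}{a!\,b!},$$

and Schur's product theorem shows that this matrix is nonnegative definite. Thus, for finite combinations $V=\sum c_iZ_{u_i}$ and $V^*=\sum c_iZ^*_{u_i}$,

$$EV^*=E_hV,\qquad E(V^*)^2\le E_hV^2. \tag{4}$$

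It remains to pass to the limit in a way that does not depend on $Q$. Under zero drift, such combinations are dense in the separable space $L^4$ (Janson (1997), Chapter 2). Fix a dense sequence $V_1,V_2,\dots$ of them, each with a fixed representation. Let $i(t,j)$ be the least $i$ with $\{E_0(S_t-V_i)^4\}^{1/4}\le2^{-j}$. This is measurable in $t$.

The likelihood ratio of drift $h$ to drift $0$ is square integrable. By the Cauchy–Schwarz inequality,

$$E_h(S_t-V_{i(t,j)})^2\le C_h4^{-j}.$$

Applying (4) to successive differences shows that $V^*_{i(t,j)}$ converges almost surely and in mean square under every $Q$. Define $S_t^*$ to be the limit where a finite limit exists, and zero elsewhere. Then $S^*$ is jointly measurable, and (3) follows from (4). ∎

For responses taking two values the comparison can be reversed.

**Proposition 2.** *Let $X$ have distribution $\lambda$, let $Y\in\{-\sigma,\sigma\}$, and let the parameter be $r$, subject to $|r|\le\eta$ a.e., where $\eta<\sigma$. If $0<v\le(\sigma^2-\eta^2)/m$, then $\mathcal W(v)\succeq\mathcal P(m)$.*

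*Proof.* Averaging over the orderings of the sample preserves means and reduces variances, so we need only consider symmetric statistics. Every bounded function of $(x,y)$ has the form $w=a(x)+u(x)y$. Put

$$Z_w=\prod_{i\le\nu}\{1+w(X_i,Y_i)/m\},\qquad Z_w^*=\exp\Big\{\int a\,d\lambda+W(u)-\tfrac12v\|u\|_2^2\Big\}.$$

Both have mean $\exp\{\int a\,d\lambda+\langle u,r\rangle\}$. Moreover,

$$m^{-1}Ew(X,Y)^2=m^{-1}\int\{(a+ur)^2+u^2(\sigma^2-r^2)\}\,d\lambda\ \ge\ v\|u\|_2^2 .$$

The Schur product argument therefore applies with $B_{ij}=m^{-1}Ew_iw_j$ and $A_{ij}=v\langle u_i,u_j\rangle$.

The $Z_w$ include the bounded multiplicative family $\exp\{-\sum_if(X_i,Y_i)\}$, $f\ge0$, which generates the symmetric events. By the monotone class theorem, their span is dense among the symmetric functions in $L^4$ under $r=0$. The likelihood ratio $\prod_i\{1+r(X_i)Y_i/\sigma^2\}$ is at most $2^\nu$ and so is square integrable. The limiting step of Proposition 1 now applies unchanged. ∎

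A bound on variances may seem too weak to control tails. Applied to an indicator, however, it preserves small probabilities.

**Proposition 3.** *Suppose $\mathcal E\succeq\mathcal G$. To every statistic $S$ of $\mathcal G$, bounded or not, there corresponds a statistic $T$ of $\mathcal E$ such that*

$$E_\theta\ell(T_t)\le2E_\theta\ell(S_t)$$

*for all $\theta$, all $t$ and all losses $\ell$.*

*Proof.* Apply (3) to the indicators $I\{S_t>c\}$, indexed by $(t,c)$. Suppress $t$ and $\theta$, and call the resulting variables $U_c$. Put

$$q_c=\frac{U_c^2}{U_c^2+(1-U_c)^2}\in[0,1].$$

The denominator is at least $1/2$, so (3) yields

$$Eq_c\le2EU_c^2\le2P(S>c),\qquad E(1-q_c)\le2E(1-U_c)^2\le2P(S\le c). \tag{5}$$

Define

$$T=\int_0^\infty q_c\,dc-\int_{-\infty}^0(1-q_c)\,dc$$

when both integrals are finite, and $T=0$ otherwise.

We may assume $E\ell(S)<\infty$. Then $S$ is integrable, and by (5) both integrals are almost surely finite. Let $a$ minimize $\ell$. We have $T-a=D_+-D_-$, where

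$$D_+=\int_a^\infty q_c\,dc,\qquad D_-=\int_{-\infty}^a(1-q_c)\,dc.$$

The function $|\ell'|$ is nondecreasing as one moves away from $a$, and $0\le q_c\le1$. Therefore

$$\begin{aligned}\ell(T)-\ell(a)&\le\int_a^{a+D_+}|\ell'(c)|\,dc+\int_{a-D_-}^a|\ell'(c)|\,dc\\&\le\int_a^\infty|\ell'(c)|\,q_c\,dc+\int_{-\infty}^a|\ell'(c)|\,(1-q_c)\,dc.\end{aligned}$$

By (5) and Fubini's theorem, the right side has expectation at most $2\{E\ell(S)-\ell(a)\}$. ∎

Proposition 3 acts on one coordinate at a time. The last result of this section acts on all coordinates together. For countable $J$ write $\|z\|=\sup_{t\in J}|z_t|$, and let $\mathsf I$ denote mutual information.

**Proposition 4.** *Suppose $\mathcal E\succeq\mathcal G$, and let $W$ be the observation in $\mathcal G$. Let $\phi(\theta)\in\mathbb R^J$, and suppose $E_\theta\|S(W)-\phi(\theta)\|\le\gamma$ for all $\theta$. Give $\theta$ a prior with finite support. If $2^k\ge200\,\mathsf I(\theta;W)$, then some randomized estimate $T$, based on $k$ independent replications of $\mathcal E$, satisfies*

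$$P\{\|T-\phi(\theta)\|>16(2k+1)\gamma\}\le1/8,$$

*where the probability is averaged over the prior.*

*Proof.* We first compare informations. For probability measures $P_1,P_2$,

$$1+\chi^2(P_1\|P_2)=\sup_V\,(2E_1V-E_2V^2).$$

The supremum may be taken over bounded $V$, or over all $V$ square integrable under both measures. By (3), the $\chi^2$ divergence between two finite mixtures is at least as large in $\mathcal E$ as in $\mathcal G$. The same is then true of the Kullback–Leibler divergence, because

$$K(P_1\|P_2)=\int_0^1\chi^2\big(P_1\,\|\,(1-u)P_1+uP_2\big)\,\frac{du}u .$$

Let $D$ be the observation in $\mathcal E$, and let $U$ be conditionally independent of $(D,W)$ given $\theta$. Mix over the law of $\theta$ given $U$ and over the prior, and then average over $U$. This gives

$$\mathsf I(U;D)\ge\mathsf I(U;W) \tag{6}$$

for every prior with finite support.

Let $D_j$ denote the first $j$ replications, and define

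$$\rho_j(x)=\inf\{\mathsf I(U;\theta\,|\,D_j):\ E\|U-\phi(\theta)\|\le x\}.$$

The infimum is over all conditional laws of $U\in\mathbb R^J$ given $(\theta,D_j)$. The function $\rho_j$ is finite and nonincreasing on $[0,\infty)$. Taking $U=S(W)$ shows that $\rho_0(\gamma)\le\mathsf I(\theta;W)$.

Take any $U$ admissible for $\rho_j(x)$. Let $D$ be the next replication and $W$ a fresh observation from $\mathcal G$, with $D$, $W$ and $(U,D_j)$ conditionally independent given $\theta$. By the chain rule,

$$\mathsf I(U;\theta|D_j)=\mathsf I(U;D|D_j)+\mathsf I(U;\theta|D_{j+1}). \tag{7}$$

The last term is at least $\rho_{j+1}(x)$. In particular $\rho_{j+1}\le\rho_j$.

Draw $\theta'$ from the posterior given $(D_j,W)$, using independent randomness. The triples $(\theta',D_j,W)$ and $(\theta,D_j,W)$ have the same law. Comparing both $\phi(\theta)$ and $\phi(\theta')$ with $S(W)$, we get $E\|U-\phi(\theta')\|\le x+2\gamma$. Apply (6) conditionally on $D_j$, and then the data processing inequality:

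$$\mathsf I(U;D|D_j)\ge\mathsf I(U;W|D_j)\ge\mathsf I(U;\theta'|D_j)\ge\rho_j(x+2\gamma).$$

Substituting in (7) and taking the infimum over $U$,

$$\rho_j(x)\ge\rho_j(x+2\gamma)+\rho_{j+1}(x)\ge2\rho_{j+1}(x+2\gamma).$$

It follows that $\rho_k((2k+1)\gamma)\le1/200$.

Choose $U$ with $E\|U-\phi(\theta)\|\le(2k+1)\gamma$ and $\mathsf I(U;\theta|D_k)\le1/128$. Draw $T$ from the law of $U$ given $D_k$ alone. By Pinsker's inequality, the laws of $(\theta,U)$ and $(\theta,T)$ differ by at most $1/16$ in total variation. By Markov's inequality, $U$ misses the stated accuracy with probability at most $1/16$. ∎

## III. Main Results

We shall use two known facts.

**Lemma 1** (median of means; Nemirovsky and Yudin (1983)). *From $k$ i.i.d. variables of variance at most $V$, the mean can be estimated within $\tau$ with probability at least $1-Ce^{-ck}$. The positive constants $c,C$ depend only on $V$ and $\tau$.*

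**Lemma 2** (Le Cam (1955); see also Strasser (1985)). *Consider a dominated experiment, a compact metric action space, and a bounded penalty that is lower semicontinuous in the action. Some randomized rule has maximum risk equal to the supremum of the Bayes risks over priors with finite support.*

The first theorem is the invariance principle.

**Theorem A.** *Let $n\ge1$, $0<\varepsilon<1$ and $v=M/((1-\varepsilon)n)$. To every statistic $S$ of $\mathcal W(v)$ there corresponds a statistic $T$ of $(X_i,Y_i)$, $i\le n$, depending only on $S,\lambda,M,n,\varepsilon$, such that*

$$E\ell(T_t)\le2E_h\ell(S_t)+\ell(0)\,e^{-\varepsilon^2n/2} \tag{8}$$

*for every distribution satisfying* (C1), *every $t$ and every loss $\ell$. If $S$ is bounded, there is also a statistic satisfying* (8) *with $1$ in place of $2$ for all losses of the form $\ell(x)=(x-a)^2$.*

*Proof.* Put $m=(1-\varepsilon)n$. Let $T^0$ be the statistic of $\mathcal P(m)$ given by Propositions 1 and 3. Chernoff's bound gives

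$$P(\nu>n)\le\exp\{n(\varepsilon+\log(1-\varepsilon))\}\le e^{-\varepsilon^2n/2}.$$

Hence $T^0I\{\nu\le n\}$ satisfies (8), and it uses only $\nu$ and the first $n$ pairs. Let $T$ be its average over $\nu$, and apply Jensen's inequality. For the last assertion use $S^*$ in place of $T^0$. ∎

Integration of (8) over $t$ transfers every $L^p$ risk, $1\le p<\infty$. For maxima, suppose that $J$ has $N$ elements. Let the targets $a_t$ depend in any way on the distribution, and let $u\ge0$. The losses $(|x-a_t|-u)_+$ and $|x-a_t|^p$ give

$$E\max_t|T_t-a_t|\le u+2\sum_tE_h(|S_t-a_t|-u)_++e^{-\varepsilon^2n/2}\sum_t|a_t|, \tag{9}$$

$$\big(E\max_t|T_t-a_t|^p\big)^{1/p}\le(2N)^{1/p}\max_t\Big\{\big(E_h|S_t-a_t|^p\big)^{1/p}+|a_t|\,e^{-\varepsilon^2n/(2p)}\Big\}. \tag{10}$$

The factor $(2N)^{1/p}$ is at most $e$ once $p\ge\log2N$.

To replace the second moment by the variance, and to obtain a converse, we assume

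(C2) (a) $X$ has the known distribution $\lambda$, so that $h=r$;
(b) $r$ belongs to a given set $F$ of bounded measurable functions, totally bounded in the uniform norm;
(c) $\operatorname{var}(Y|X)\le\sigma^2$ for a given $\sigma>0$.

The conditional law of $Y$ is otherwise arbitrary and may vary with $x$.

Let $\mu$ be a probability measure on $J$. Let $\phi_t(r)$ be any functionals, measurable in $t$, with $|\phi_t(r)|\le B$ on $F$. For $1\le p<\infty$ put

$$R_n=\inf_T\sup\Big(E\int|T_t-\phi_t(r)|^p\,d\mu(t)\Big)^{1/p}.$$

Here $T$ is based on $n$ pairs, and the supremum is over all distributions satisfying (C2). Let $G_n$ be the corresponding minimax risk in $\mathcal W(\sigma^2/n)$ with drift $r\in F$, defined for all real $n>0$.

**Theorem B.** *Assume* (C2), *and let $0<\varepsilon<1$. Put $\kappa_2=1$ and $\kappa_p=2^{1/p}$ for $p\ne2$. There are positive constants $c,C$, depending only on $F,\lambda,\sigma,\varepsilon$, such that for all $n,p,\mu,\phi$,*

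$$R_n\le\kappa_pG_{(1-\varepsilon)n}+CBe^{-cn/p},\qquad G_{(1+\varepsilon)n}\le\kappa_pR_n+CBe^{-cn/p}. \tag{11}$$

*Proof.* Choose $0<\alpha<\varepsilon/2$ and $0<\eta<\sigma$ so small that

$$\frac{\sigma^2+\eta^2}{(1-\alpha)(1-2\alpha)}\le\frac{\sigma^2}{1-\varepsilon},\qquad\frac{\sigma^2}{1+\varepsilon-\alpha}\le\frac{\sigma^2-\eta^2}{1+\alpha}. \tag{12}$$

Both risks are at most $B$, so by adjusting $C$ we may assume $n\ge1/\alpha$. All estimates of $\phi_t$ will be clipped to $[-B,B]$. Auxiliary randomization is harmless, by Jensen's inequality.

We begin with a preliminary estimate of $r$. The closure of $F$ in $L^\infty(\lambda)$ is compact, and distinct elements of it differ in some coefficient. Hence there is an integer $q$ such that, for $r,r'\in F$,

$$\max_{j\le q}|\langle r-r',e_j\rangle|\le1/q\quad\text{implies}\quad|r-r'|\le\eta\ \text{ a.e.}$$

Let $F_0\subset F$ be a finite $1/(4q)$-net. With sample size $k$, the first $q$ coefficients can be estimated within $1/(4q)$ with probability at least $1-Ce^{-ck}$. In white noise use the $W_j$; in regression apply Lemma 1 to $e_j(X)Y$.

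Let $\hat r\in F_0$ be the element whose coefficients are nearest to these estimates in the maximum norm. On the event just described, its first $q$ coefficients are within $3/(4q)$ of those of $r$. So in both models

$$P(|\hat r-r|\le\eta\text{ a.e.})\ge1-Ce^{-ck}. \tag{13}$$

For the first inequality of (11), let $S$ be an estimate in $\mathcal W(\sigma^2/((1-\varepsilon)n))$. Compute $\hat r$ from $k=\lceil\alpha n\rceil\le2\alpha n$ pairs, and condition on $\hat r=r_0$. If $|r-r_0|\le\eta$ a.e., the remaining pairs $(X_i,Y_i-r_0(X_i))$ have regression $r-r_0$. By (12), they satisfy (C1) with

$$M=\frac{\sigma^2(1-\alpha)(n-k)}{(1-\varepsilon)n}\ge\sigma^2+\eta^2.$$

Apply Theorem A to these $n-k$ pairs, with $\alpha$ in place of $\varepsilon$, and to the statistic $S(W+r_0)$. Here adding $r_0$ means adding its coefficients. The noise variance is exactly the one for which $S$ was designed.

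Take $\ell(x)=|x-\phi_t(r)|^p$, integrate over $t$, and use (13). This gives

$$E\int|T_t-\phi_t|^p\,d\mu\le\kappa_p^p\,E_r\int|S_t-\phi_t|^p\,d\mu+(2B)^pCe^{-cn}.$$

Taking $p$-th roots proves the first inequality.

For the second, let $U$ be an estimate based on $n$ pairs. An observation from $\mathcal W(\sigma^2/((1+\varepsilon)n))$ can be randomized into two independent white noise observations with sample sizes $\alpha n$ and $(1+\varepsilon-\alpha)n$, since their weighted mean is sufficient. Compute $\hat r$ from the first, and again condition on $\hat r=r_0$ with $|r-r_0|\le\eta$ a.e.

Let $Y'\in\{-\sigma,\sigma\}$ have conditional mean $r(X)-r_0(X)$. The law of $(X,r_0(X)+Y')$ satisfies (C2) and has regression $r$. Consider a Poisson sample of pairs $(X_i,Y_i')$ with mean size $m=(1+\alpha)n$. Define a statistic by applying $U$ to $(X_i,r_0(X_i)+Y_i')$, $i\le n$, when $\nu\ge n$, and by taking zero otherwise. The $p$-th power of its risk exceeds that of $U$ by at most $B^pP(\nu<n)\le B^pe^{-cn}$.

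Subtract $r_0$ from the second white noise observation. By (12), Proposition 2 applies to it. Transfer the Poisson statistic by Proposition 3, or by (3) if $p=2$. Together with (13), this proves the second inequality. ∎

We turn to the uniform error. For $X\in[0,1]^d$, define $R_n^\infty(p)$ and $G_n^\infty(p)$ as above, with the risk

$$\big(E\sup_x|T_x-r(x)|^p\big)^{1/p}.$$

Let $H(\beta,L)$ be the set of functions with $|r|\le L$ and $|r(x)-r(x')|\le L\max_i|x_i-x_i'|^\beta$.

**Theorem C.** *Assume* (C2), *where $F$ is any nonempty subset of $H(\beta,L)$ and $0<\beta\le1$. Fix $0<\varepsilon<1$, let $\log n\le p=p_n\le\sqrt n$, and put $A_n=(2^{d+1}n^{d/\beta})^{1/p}$. Then*

$$R_n^\infty(p)\le A_nG^\infty_{(1-\varepsilon)n}(p)+O(n^{-1}),\qquad G^\infty_{(1+\varepsilon)n}(p)\le A_nR_n^\infty(p)+O(n^{-1}).$$

*The sequence $A_n$ is bounded, and it tends to $1$ if $p/\log n\to\infty$. Moreover, there are estimates $\tilde r_n$ such that, under every distribution satisfying* (C2),

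$$\sup_x|\tilde r_n(x)-r(x)|=O\big(G^\infty_{(1-\varepsilon)n}(p)+n^{-1}\big)\quad\text{with probability }1.$$

*Proof.* Divide $[0,1]^d$ into $N=\lceil n^{1/\beta}\rceil^d$ equal cubes. Let $\mu$ be uniform on their centres, and put $\phi_t(r)=r(t)$. The $L^p(\mu)$ error is at most the uniform error. Conversely, an estimate that is constant on each cube has uniform error at most $N^{1/p}$ times its $L^p(\mu)$ error, plus $L/n$.

Since $(2N)^{1/p}\le A_n$ and $e^{-cn/p}=O(n^{-1})$, both inequalities follow from (11).

Now choose $\tilde r_n$ with maximum risk at most $R_n^\infty(p)+n^{-1}$. By Markov's inequality, its uniform error exceeds $e^2$ times this quantity with probability at most $e^{-2p}\le n^{-2}$. The Borel–Cantelli lemma gives the last assertion. ∎

The last theorem requires neither a known design distribution nor a finite approximation to the index set.

**Theorem D.** *Let $\mathcal Q$ be any family of distributions satisfying* (C1), *and let $\phi_t(h)$, $t\in J$, be countably many real functionals. Suppose that a statistic $S$ of $\mathcal W(M/n)$ satisfies*

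$$E_h\sup_t|S_t-\phi_t(h)|\le\gamma$$

*throughout $\mathcal Q$. Put $k=\lceil\log_2(100n)\rceil$. Then there is a randomized estimate $T$, based on $4kn$ pairs, such that throughout $\mathcal Q$*

$$P\big\{\sup_t|T_t-\phi_t(h)|>16(2k+1)\gamma\big\}\le1/4.$$

*Proof.* Round each nonzero $|Y_i|$ at random, without bias, to one of the two adjacent powers of $2$, keeping its sign. This leaves $h$ unchanged and at most doubles the conditional second moment. The rounded responses take countably many values, so the resulting Poisson experiments are dominated. By Proposition 1 they satisfy $\mathcal P(2n)\succeq\mathcal W(M/n)$.

For every prior with finite support,

$$\mathsf I(\theta;W)\le\frac{n}{2M}\,E\|h\|_2^2\le\frac n2 .$$

By Proposition 4, $k$ Poisson samples therefore give a Bayes probability of error at most $1/8$.

The indicator of an error greater than $16(2k+1)\gamma$ is lower semicontinuous on the compact metrizable space $[-\infty,\infty]^J$. Lemma 2 provides one rule whose probability of error is at most $1/8$ throughout $\mathcal Q$. Infinite outputs count as errors and may be replaced by zero.

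The total size of the $k$ samples is Poisson with mean $2kn$. It exceeds $4kn$ with probability at most $e^{-kn/2}<1/8$, and in that case we output zero. ∎

Finally, let us return to kernel estimates, with $\lambda$ Lebesgue measure on $\mathbb R^d$ and (C1) in force. For any square integrable kernel $\delta$ and any bandwidth $b_n>0$, take

$$S_x=W\big(b_n^{-d}\delta((x-\cdot)/b_n)\big).$$

This variable is normal with mean $Eh_n(x)$ and variance

$$\tau_n^2=\frac{M\int\delta^2}{(1-\varepsilon)nb_n^d},$$

and $|Eh_n(x)|\le\tau_n\sqrt n$. On a grid of $N=n^{O(1)}$ points, (9) with $u=\tau_n\sqrt{2\log N}$ gives, for large $n$,

$$E\max_x|T_x-Eh_n(x)|\le\tau_n\big(\sqrt{2\log N}+2\big).$$

Likewise, (10) with $p=\log n$ shows that the maximum is $O(\tau_n\sqrt{\log n})$ with probability 1. So on such grids the Gaussian bound holds for the transferred estimate with two moments, in every dimension, and with no condition on the bandwidth. For this linear statistic the order of magnitude could also be reached with robust means. Theorem A transfers the pointwise risk bounds equally well when the bandwidth, the kernel or the whole structure of $S$ is chosen from the data.
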